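# Prophet Secretary via One Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the prophet secretary problem, $n$ independent non-negative values arrive in uniformly random order, and we may keep one of them at the moment it arrives. Esfandiari, Hajiaghayi, Liaghat and Monemizadeh gave $n$ decreasing thresholds that depend only on $n$ and on the expected maximum, which is assumed finite. They proved that these thresholds collect at least a $1-(\frac{n}{n+1})^n$ fraction of the expected maximum. This fraction tends to $1-1/e$.

We give a short, self-contained proof of this theorem, with the same thresholds and the same bound for every $n$. We take one arrival out of the sequence and put it back at a random position with a fresh value. This yields one pointwise inequality, and its expectation is the theorem. The proof needs no survival probabilities, counting of permutations, or passage to continuous time.

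## 1 Introduction

A seller who meets customers one at a time must answer each offer before hearing the next. Optimal stopping theory measures what this costs her compared with hindsight. Two classical models give her two different kinds of help.

**Prophet Inequality.** In the first model the values are independent and non-negative, with known distributions, but their order is arbitrary. The seller can secure half of the expected maximum $OPT$, and in general no more [11]. One threshold suffices [12], for instance $OPT/2$ [10].

**Secretary Problem.** In the second model the values are unknown, but their order is uniformly random. The best achievable probability of selecting the maximum tends to $1/e$ [6].

Esfandiari, Hajiaghayi, Liaghat and Monemizadeh [8] gave the seller both kinds of help and called the resulting problem *prophet secretary*. Their main theorem says that lowering the threshold at each step raises the guarantee from $1/2$ to a ratio that tends to $1-1/e$. This note simplifies its proof.

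### 1.1 Further Related Work

**Proofs of the $1-1/e$ Bound.** The analysis in [8] integrates the tail of the reward at each step. It compares two survival probabilities by summing over partial permutations. Azar, Chiplunkar and Kaplan [2, Section 3] restate this analysis and build on it.

The simplest earlier analysis we know for thresholds of this kind is due to Ehsani, Hajiaghayi, Kesselheim and Singla [7, Example 5 and Lemma 6]. They give each customer a uniform arrival time $t\in[0,1]$ and use the threshold $(1-e^{t-1})\,OPT$. Their argument gives $1-1/e$ and extends to matroids and combinatorial auctions, but it concerns a different rule from that of [8]. The ratio $1-1/e$ is also attained by a single quantile threshold with random tie-breaking [7, 4], which needs information other than $OPT$.

**Larger Ratios.** Other stopping rules achieve $1-1/e+1/400$ [2] and $0.669$ [4]. Feng, Jin, Wu and Xiang [14] obtain $0.6902$ knowing only $n$ and $OPT$. A recent preprint of Singhal [13] identifies the optimal constant for known distributions as approximately $0.7226$. We do not use these results or improve any ratio.

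## 2 Our Contributions

Customers $1,\dots,n$ have independent non-negative values $X=(X_1,\dots,X_n)$, and $OPT=\mathrm E[\max_i X_i]$ is finite. The distributions may differ and may have atoms. The customers queue in the order $\pi_1,\dots,\pi_n$, where $\pi$ is a uniformly random permutation independent of $X$. We analyze the algorithm of [8].

> **Algorithm Prophet Secretary**
>
> **Input:** Thresholds $\tau_1,\dots,\tau_n$ and the stream $X_{\pi_1},\dots,X_{\pi_n}$.
>
> **Output:** A value $Y$.
>
> 1. Stop at the first step $k$ with $X_{\pi_k}\ge\tau_k$, and return $Y=X_{\pi_k}$.
> 2. If there is no such step, return $Y=0$.

**Theorem 1** ([8, Theorem 1]). *Let $n\ge1$, $\alpha_n=\frac1{n+1}$, and $\alpha_k=\frac{n\alpha_{k+1}+1}{n+1}$ for $1\le k<n$. In the model above, Algorithm Prophet Secretary with thresholds $\tau_k=\alpha_k\cdot OPT$ satisfies*

$$\mathrm E[Y]\ \ge\ \alpha_1\cdot OPT .$$

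*Moreover, $\alpha_1=1-(\frac n{n+1})^n$, which tends to $1-1/e$ as $n\to\infty$.*

The obstacle is that the arrivals are dependent: reaching step $k$ says something about who is waiting there. We avoid computing this dependence by replaying the run with one customer moved to a random position and given a fresh value. The replay has the same distribution as the original run. It also reaches the moved customer whenever the original run got past his new position.

For example, suppose the queue is $a,b,c,d,e$, the algorithm stops at $e$, and the new position is $3$. Moving $d$ gives $a,b,d,c,e$, where the first two steps are unchanged. Moving $a$ gives $b,c,a,d,e$, where $b$ and $c$ face higher thresholds than before and are rejected again.

We use the same new position for every customer. One event then guarantees that each customer is reached in his own replay, including the customer with the largest fresh value. This lets us compare with the maximum before taking any expectation. The table shows what this step replaces.

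| | Esfandiari et al. [8] | Ehsani et al. [7] | This note |
|---|---|---|---|
| Thresholds | those of Theorem 1 | continuous time | those of Theorem 1 |
| Dependence between steps | sums over partial permutations | conditioning on an arrival time, then comparing survival probabilities | one pointwise inequality |
| Remaining calculation | tail integrals, exchanges of sums, cancellation of coefficients | derivative of the survival probability, integration by parts, a differential equation | one telescoping sum |

The ingredients have earlier sources.

- Splitting the reward into revenue and utility, and bounding utility with a fresh sample, are standard in prophet inequalities [10, 9, 5].
- Removing an element of a permutation and reinserting it is familiar from analyses of the Ranking algorithm for online matching [3, 1].
- Observation (b) below is a pathwise form of [8, Proposition 6], and follows the intuition given there. A continuous-time analogue, proved by moving one buyer, is [7, Lemma 9].
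- A reward bound written as a function of the stopping time appears in continuous time in [14, Lemma 4.1].

Our contribution is to combine them into a single coupling that proves Theorem 1 directly. No earlier result is used in the proof.

## 3 Preliminaries

Let $T$ be the step at which the algorithm stops, with $T=n+1$ if it never stops. Set $\alpha_{n+1}=\tau_{n+1}=0$. The *utility* $u_i$ of customer $i$ is $X_i-\tau_T$ if he is selected and $0$ otherwise. Then every $u_i$ is non-negative, and

$$Y=\tau_T+\sum_{i=1}^n u_i. \tag{1}$$

With $\alpha_{n+1}=0$, the definition of the thresholds reads $(n+1)\alpha_k=n\alpha_{k+1}+1$ for all $1\le k\le n$. One rearrangement is

$$\tau_k-\tau_{k+1}=\frac{OPT-\tau_k}{n}. \tag{2}$$

Another is $1-\alpha_k=\frac n{n+1}(1-\alpha_{k+1})$, which gives $\alpha_k=1-(\frac n{n+1})^{n+1-k}$. So the thresholds are non-increasing, and $\alpha_1$ has the value and the limit stated in Theorem 1.

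## 4 Competitive Ratio $1-(\frac n{n+1})^n$ Using One Coupling

**Proof of Theorem 1.** Draw a copy $X'$ of $X$ and a uniform position $K\in\{1,\dots,n\}$, independently of each other and of $(X,\pi)$. For each $i$, take customer $i$ out of the queue and put him back in position $K$ with value $X'_i$. The other customers keep their values and their relative order. Call the run of the algorithm on this input *replay $i$*, and let $u'_i$ be the utility of customer $i$ in it. The step $T$ always refers to the original run.

**(a)** *We have $\mathrm E[u_i']=\mathrm E[u_i]$.* Inserting $i$ at an independent uniform position into a uniform order of the others gives a uniform order. This order is independent of the new values, which are distributed as $X$. So replay $i$ is distributed as the original run.

**(b)** *If $K<T$, then $u'_i\ge X_i'-\tau_K$ for every $i$.* The customer in position $j<K$ of replay $i$ originally had position $j$ or $j+1$. Since $j+1\le K<T$, he was rejected there. As $\tau_{j+1}\le\tau_j$, his value is below $\tau_j$, and he is rejected again. So the replay reaches customer $i$, and $u_i'=\max\{X_i'-\tau_K,\,0\}$.

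Utilities are non-negative, so applying (b) to the largest $X'_i$ gives, for every outcome,

$$\sum_{i=1}^n u_i'\ \ge\ \Big(\max_i X_i'-\tau_K\Big)\,\mathbf 1[K<T].$$

Take expectations. Using (1) and (a), then the independence of $X'$, $K$ and $T$, and finally (2), we get

$$\mathrm E[Y-\tau_T]\ =\ \mathrm E\Big[\sum_{i=1}^n u_i'\Big]\ \ge\ \mathrm E\Big[\sum_{k=1}^{T-1}\frac{OPT-\tau_k}{n}\Big]\ =\ \mathrm E[\tau_1-\tau_T]. \tag{3}$$

Hence $\mathrm E[Y]\ge\tau_1=\alpha_1\cdot OPT$. $\qquad\Box$

**Remark 2.** Only the last equality in (3) uses the particular thresholds. The rest holds for any fixed $\tau_1\ge\dots\ge\tau_n\ge0$, so it also proves the general bound of [8, Corollary 12], written in terms of $T$.

## References

1. G. Aggarwal, G. Goel, C. Karande, and A. Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. In *SODA*, 2011. arXiv:1007.1271.
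2. Y. Azar, A. Chiplunkar, and H. Kaplan. Prophet secretary: Surpassing the $1-1/e$ barrier. In *EC*, 2018. arXiv:1711.01834.
3. B. Birnbaum and C. Mathieu. On-line bipartite matching made simple. *SIGACT News*, 39(1), 2008.
4. J. Correa, R. Saona, and B. Ziliotto. Prophet secretary through blind strategies. In *SODA*, 2019. arXiv:1807.07483.
5. P. Dütting, M. Feldman, T. Kesselheim, and B. Lucier. Prophet inequalities made easy: Stochastic optimization by pricing non-stochastic inputs. In *FOCS*, 2017. arXiv:1612.03161.
6. E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. *Sov. Math. Dokl.*, 4:627–629, 1963.
7. S. Ehsani, M. Hajiaghayi, T. Kesselheim, and S. Singla. Prophet secretary for combinatorial auctions and matroids. In *SODA*, 2018. arXiv:1710.11213.
8. H. Esfandiari, M. Hajiaghayi, V. Liaghat, and M. Monemizadeh. Prophet secretary. In *ESA*, 2015. Statement numbers refer to arXiv:1507.01155.
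9. M. Feldman, N. Gravin, and B. Lucier. Combinatorial auctions via posted prices. In *SODA*, 2015. arXiv:1411.4916.
10. R. Kleinberg and S. M. Weinberg. Matroid prophet inequalities. In *STOC*, 2012.
11. U. Krengel and L. Sucheston. On semiamarts, amarts, and processes with finite value. In *Probability on Banach Spaces*, 1978.
12. E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Ann. Probab.*, 12(4):1213–1216, 1984.
13. N. Singhal. The sharp prophet secretary inequality. arXiv:2612.26657, 2026.
14. Y. Feng, Y. Jin, X. Wu, and X. Xiang. Mean-only prophet inequalities. arXiv:2610.24711, 2026.
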